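# Sharp truncation thresholds for strongly consistent autoregressive predictors in abstract Banach spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the componentwise estimator of the autocorrelation operator of a first order autoregressive process in a separable Banach space $B$. An exponential inequality and strong consistency in the norm of $\mathcal L(B)$ are obtained with no condition on the gaps or multiplicities of the covariance eigenvalues. The innovations may be bounded or sub-Gaussian. A converse is also proved. Together, these results give a necessary and sufficient condition on the truncation order for sub-Gaussian models of Sobolev regularity, both in $\mathcal C([0,1])$ and in a Besov space. They strengthen the main theorem of Ruiz-Medina and Álvarez-Liébana (2019), for the same estimator.

## 1. Introduction

Functional Data Analysis treats observed curves as random elements of a function space; see Ramsay and Silverman (2005) and Horváth and Kokoszka (2012). For curves recorded over time, the basic linear model is the autoregressive process of Bosq (2000). Its operator $\rho$ is usually estimated componentwise, by projection on the first $k_n$ empirical eigenvectors of the autocovariance operator. This paper asks how fast $k_n$ may grow.

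In Hilbert spaces, Bosq (2000) obtained strong consistency under conditions on the eigenvalue gaps. Hörmann and Kidziński (2015) proved weak consistency in operator norm for distinct eigenvalues, with a data-driven order. Ridge estimators are studied by Caponera and Panaretos (2022) and Zhao (2026), and general spectral regularization by Mollenhauer et al. (2022). Mas and Roche (2026) derive minimax prediction rates. All these results measure the error through Hilbert norms.

In Banach spaces, Rachedi and Mourid (2003) considered sieve estimators. Labbas and Mourid (2002) proved consistency of the componentwise estimator in a weaker Hilbert norm. Supremum norm rates for principal components are given by Holzmann and Wilk (2026). The closest work is that of Ruiz-Medina and Álvarez-Liébana (2019), cited below as [RA]. Their Assumptions A1–A5 include boundedness of the process and simplicity of the eigenvalues $\lambda_j$. Their main theorem gives strong consistency in $\mathcal L(B)$ if

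$$
k_n\lambda_{k_n}^{-1}\sum_{j\le k_n}a_j=o\big(\sqrt{n/\ln n}\big),\tag{1}
$$

where $a_j$ is $2\sqrt2$ divided by the distance from $\lambda_j$ to the rest of the spectrum.

We replace (1) by a condition without gaps. We replace A3–A5 by a weaker range condition on $\rho$ (Assumption 2). Under this assumption, the results for $\lambda_j\asymp j^{-a}$ compare as follows. The last two rows concern the sub-Gaussian models of Section 6, where $s$ is the Sobolev regularity of the reproducing kernel Hilbert space (RKHS).

| Setting | Condition (1) requires | This paper |
|---|---|---|
| Any $B$, bounded noise | $k_n^{4a+6}\ln n=o(n)$ | $k_n^{\max(a+1,\,3a/2)}\ln n=o(n)$ suffices |
| Any $B$, sub-Gaussian noise | the same | $k_n^{a+1}=o(n)$ suffices |
| $\mathcal C([0,1])\subset L^2$ | $k_n^{8s+6}\ln n=o(n)$ | consistent iff $k_n^{2s+1}=o(n)$ |
| Besov space $\subset H^{-\beta}$ | $k_n^{8(s+\beta)+6}\ln n=o(n)$ | consistent iff $k_n^{2s+2}=o(n)$ |

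Several tools are borrowed. Regularized whitening and the effective dimension come from kernel learning (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018), as does the embedding condition in Assumption 2 (Fischer and Steinwart, 2020). Dependence is handled by approximation with finitely dependent sequences, as in Hörmann and Kokoszka (2010). The Gaussian smoothing in Lemma 3.4 follows Catoni and Giulini (2017). The difficulty specific to our problem is that the empirical projections need not be uniformly bounded on $B$, while $B$ need not have nontrivial type.

Section 2 fixes the notation. Section 3 states the assumptions and four lemmas, which are proved in Section 4. Section 5 contains the main results, Section 6 gives examples, and Section 7 discusses the scope of the results.

## 2. Preliminaries

Let $B$ be a real separable infinite-dimensional Banach space, and let $U$ be the unit ball of $B^*$. Fix a separable Hilbert space $(H,\langle\cdot,\cdot\rangle,|\cdot|)$ that contains $B$ densely, with $|x|\le\|x\|_B$. Such a space exists by Kuelbs (1970, Lemma 2.1). In his construction, denoted $\widetilde H$ in [RA],

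$$
|x|^2=\sum_m t_mF_m(x)^2,\qquad \|x\|_B=\sup_m|F_m(x)|,\qquad t_m>0,\quad\sum_mt_m=1,
$$

with $F_m\in U$. We write $\|\cdot\|$ for the operator norm on $H$, and $u\otimes v=\langle v,\cdot\rangle u$.

The ARB(1) process is the stationary solution $X_n=\sum_{j\ge0}\rho^j\varepsilon_{n-j}$ of

$$
X_n=\rho X_{n-1}+\varepsilon_n,\qquad n\in\mathbb Z .
$$

The innovations are i.i.d., centered and square integrable, and $\|\rho^{j_0}\|_{\mathcal L(B)}<1$ for some $j_0$. The letter $K$ denotes positive constants that depend on the model but not on $n$ or $k$. Thus $\|\rho^j\|_{\mathcal L(B)}\le Kr^j$ for some $r\in(0,1)$.

The operator $C=\mathbb E[X_0\otimes X_0]$ is assumed injective on $H$, since otherwise $\rho$ is not identifiable. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its eigenvalues and $(\phi_j)$ an orthonormal eigenbasis. Let $\Pi_m$ be the projection on the span of $\phi_1,\dots,\phi_m$.

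The scores $\xi_j=\lambda_j^{-1/2}\langle X_0,\phi_j\rangle$ are orthonormal in $L^2(\mathbb P)$, and $\lambda_j^{1/2}\phi_j=\mathbb E[\xi_jX_0]\in B$. If $\zeta\in L^2(\mathbb P)$ is orthogonal to every $\xi_j$, then $\mathbb E[\zeta X_0]=0$. Hence

$$
f(X_0)=\sum_j\lambda_j^{1/2}f(\phi_j)\,\xi_j\quad\text{in }L^2(\mathbb P),\qquad f\in B^*.\tag{2}
$$

In particular, $C^{1/2}$ maps $H$ boundedly into $B$. Its range is the RKHS of $X_0$.

The set $\mathcal F=\{f(X_0):f\in U\}$ is compact in $L^2(\mathbb P)$, by weak\* sequential compactness of $U$ and dominated convergence. Therefore

$$
\tau_m:=\|(I-\Pi_m)C^{1/2}\|_{H\to B}=\sup_{f\in U}\big(\mathbb Ef((I-\Pi_m)X_0)^2\big)^{1/2}\longrightarrow0.\tag{3}
$$

Let $e_m$ be the infimum of the radii with which $2^m$ balls of $L^2(\mathbb P)$ can cover $\mathcal F$.

For $n\ge2$, put

$$
C_n=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_i,\qquad D_n=\frac1{n-1}\sum_{i=0}^{n-2}X_{i+1}\otimes X_i .
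$$

Let $(\lambda_{n,j},\phi_{n,j})$ be the ordered eigenpairs of $C_n$, with ties resolved in any measurable way. Omitting terms with $\lambda_{n,j}=0$, define

$$
P=\sum_{j\le k}\phi_{n,j}\otimes\phi_{n,j},\qquad C_n^\dagger=\sum_{j\le k}\lambda_{n,j}^{-1}\phi_{n,j}\otimes\phi_{n,j},\qquad \widetilde\rho_k=PD_nC_n^\dagger .
$$

This is the estimator of [RA].

We use two known inequalities. In both, $Z_1,\dots,Z_m$ are i.i.d. and $c$ depends only on $K_0$.

**(F1)** Let $Z_1$ and a centered Gaussian vector $\Gamma$ take values in a separable Banach space. Suppose that $\mathbb Ee^{f(Z_1)}\le\exp(K_0^2\,\mathbb Ef(\Gamma)^2/2)$ for every $f$ in the dual. Then, for $t>0$, with probability at least $1-2e^{-t}$,

$$
\sup_{\|f\|\le1}\sum_{i\le m}f(Z_i)^2\le c\Big[(\mathbb E\|\Gamma\|)^2+(m+t)\sup_{\|f\|\le1}\mathbb Ef(\Gamma)^2\Big].
$$

This is the tail form of Talagrand's comparison theorem (Vershynin, 2018, Sections 8.5–8.6), applied to $\sum_iu_if(Z_i)$ with $\sum_i u_i^2\le1$, followed by Chevet's inequality (Ledoux and Talagrand, 1991, Section 3.3).

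**(F2)** (Koltchinskii and Lounici, 2017.) Let $Z_1\in H$ have covariance $\Sigma$, with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le d$. Suppose that $\mathbb Ee^{\langle h,Z_1\rangle}\le\exp(K_0^2\langle\Sigma h,h\rangle/2)$ for all $h$. If $t\ge1$ and $d+t\le m$, then, with probability at least $1-e^{-t}$,

$$
\Big\|\frac1m\sum_{i\le m}Z_i\otimes Z_i-\Sigma\Big\|\le c\sqrt{(d+t)/m}.
$$

## 3. Assumptions and preliminary results

**Assumption 1.** One of the following holds.

- **(B)** $\|\varepsilon_0\|_B$ is a.s. bounded.
- **(G)** $\varepsilon_0$ has the covariance of some Gaussian vector in $B$, and $\mathbb Ee^{f(\varepsilon_0)}\le\exp(K_0^2\,\mathbb Ef(\varepsilon_0)^2/2)$ for all $f\in B^*$.

*Case I* means that (G) holds, or that (B) holds and $B=H$ as sets. *Case II* is the remaining case.

**Assumption 2.** There is an operator $S\in\mathcal L(H)$ for which one of the following holds.

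- **(i)** $\rho=C^{1/2}S$ on $B$.
- **(ii)** $S$ is compact and $\rho=C^{\theta/2}S$ on $B$, for some $\theta\in[0,1)$ with $C^{\theta/2}(H)\subset B$. If $\theta>0$, (G) is also required.

Condition (i) is the condition $\|C^{-1/2}\rho\|<\infty$, used in Hilbert spaces by Mas (2007). It places no restriction on $B$. It holds for every finite rank $\rho$ that is continuous for $|\cdot|$. Indeed, $\rho C\rho^*\le C$, so $\rho$ preserves the dense subspace $C^{1/2}(H)$ by Douglas (1966).

For a given order $k$, put

$$
\lambda=\lambda_k,\quad T=(C+\lambda I)^{-1/2},\quad G=TCT,\quad G_n=TC_nT,\quad\delta=\|G_n-G\|.
$$

The results are expressed through

$$
d=d_k=\sum_j\frac{\lambda_j}{\lambda_j+\lambda_k},\qquad \kappa=\kappa_k=\sup_{\|x\|_B\le1}|Tx|^2,\qquad L=\ln(e+\kappa).
$$

The effective dimension $d$ depends only on the spectrum, whereas $\kappa$ also reflects the norm of $B$. They satisfy

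$$
k/2\le d=\operatorname{tr}G=\mathbb E|TX_0|^2\le K\kappa,\qquad \kappa\le1/\lambda_k.\tag{4}
$$

If $\lambda_j\asymp j^{-a}$ with $a>1$, then $d_k\asymp k$.

**Assumption 3.** $k_n\to\infty$, and

$$
\kappa_{k_n}(d_{k_n}+\ln^2n)=o(n)\ \text{ in Case I},\qquad \kappa_{k_n}\big(d_{k_n}+\sqrt{\kappa_{k_n}}\big)\ln n=o(n)\ \text{ in Case II}.
$$

*Remark 3.1.* The hypotheses of [RA] imply ours. Their A1 gives (B). Their A5 reads $\sum_j\sum_mF_m(\phi_j)^2<\infty$. It gives $N=\sup_m\sum_jF_m(\phi_j)^2<\infty$, so $\|x\|_B\le\sqrt N|x|$ on the span of the $\phi_j$, and $B=H$. Their A3 is $\|\Pi_m\rho-\rho\|_{\mathcal L(B)}\to0$, which makes $\rho$ compact. Thus Assumption 2(ii) holds with $\theta=0$. Finally, $a_k\ge1/\lambda_k$, so (1) gives $\lambda_{k_n}^{-4}=o(n)$. By (4), this implies Assumption 3.

In fact A5, as displayed in [RA], cannot hold for infinitely many eigenvectors, because $\sum_mF_m(\phi_j)^2\ge|\phi_j|^2=1$. Section 6.3 shows that A4 and A5 cannot simply be deleted.

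The first lemma is deterministic, and takes the place of perturbation bounds for individual eigenvectors. For $A\in\mathcal L(B)$, let

$$
s_n(A)^2=\sup_{f\in U}\frac1n\sum_{i=0}^{n-1}f(AX_i)^2 .
$$

**Lemma 3.1.** *If $\delta\le1/4$, then $\lambda_{n,k}>0$ and, for $y\in H$ and $A\in\mathcal L(B)$,*

$$
\text{(a) } |T^{-1}C_n^\dagger y|\le4|Ty|,\qquad \text{(b) } \|(I-P)T^{-1}\|\le2\sqrt\lambda,\qquad \text{(c) } \|APy\|_B\le2s_n(A)|Ty|.
$$

The second lemma is a form of the matrix Freedman inequality of Tropp (2011) and Minsker (2017).

**Lemma 3.2.** *Let $Z_1,\dots,Z_m$ be self-adjoint Hilbert–Schmidt martingale differences with $\|Z_i\|\le R$. Let $W=\sum_i\mathbb E_{i-1}Z_i^2$, and let $v,D>0$ satisfy $\mathbb E\operatorname{tr}W\le Dv$. For $t\ge1$,*

$$
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>2\sqrt{vt}+2Rt,\ \|W\|\le v\Big)\le8Dte^{-t}.
$$

**Lemma 3.3.** *Under Assumption 1, there is a constant $K_1$ such that, for $0<\alpha\le1/4$, the event*

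$$
\Omega_\alpha=\Big\{\delta\le\alpha,\quad\operatorname{tr}G_n\le K_1d,\quad\frac1n\sum_{i=0}^{n-1}\|X_i\|_B^2\le K_1\Big\}
$$

*satisfies*

$$
\mathbb P(\Omega_\alpha^c)\le K\exp\Big(2L-\frac n{K\kappa L}\Big).\tag{5}
$$

*Under (G), also $\mathbb P(\Omega_\alpha^c)\le KL\exp(d-n/(KL))$. Here $K$ may depend on $\alpha$.*

Write $\Omega=\Omega_{1/4}$ and $\Delta_n=D_n-\rho C_n$.

**Lemma 3.4.** *Let $t\ge1$.*

1. *Under (G), if $d+t\le n$, then $\mathbb P\big(\Omega,\ \|T\Delta_nT\|>K\sqrt{(d+t)/n}\big)\le5e^{-t}$.*
2. *Under (B), if $\kappa\le n$, then $\mathbb P\big(\Omega,\ \|\Delta_nT\|>K\sqrt{(d+t)/n}\big)\le e^{-t}$.*
3. *Under (B), $\mathbb P\big(\Omega,\ \|T\Delta_nT\|>K(\sqrt{dt/n}+\kappa t/n)\big)\le Kdte^{-t}$.*

## 4. Proofs of the lemmas

Put $Y_i=TX_i$. For an integer $q\ge1$, put

$$
X_i'=X_i-\rho^qX_{i-q}=\sum_{j<q}\rho^j\varepsilon_{i-j},\qquad Y_i'=TX_i'.
$$

If $n\ge2q$, each residue class of $\{0,\dots,n-1\}$ modulo $q$ has at least $n/(2q)$ elements. The $X_i'$ are i.i.d. within a class.

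Under (G), let $\Gamma=\sum_j\rho^j\gamma_j$, where the $\gamma_j$ are i.i.d. centered Gaussian vectors with the covariance of $\varepsilon_0$. Then $\Gamma$ has the covariance of $X_0$. By independence, $X_i$ and $X_i'$ satisfy the moment generating inequality in (G) with the same $K_0$. Moreover, $\mathbb Ef(X_i')^2\le\mathbb Ef(\Gamma)^2$ for all $f\in B^*$.

### Proof of Lemma 3.1

The hypothesis says that $\frac34T^{-2}\le C_n+\lambda I\le\frac54T^{-2}$. The min–max principle gives $\lambda/2\le\lambda_{n,k}\le3\lambda/2$. Hence

$$
C_n^\dagger\le3(C_n+\lambda I)^{-1}\le4T^2,\qquad I-P\le\tfrac52\lambda(C_n+\lambda I)^{-1}\le4\lambda T^2 .
$$

These inequalities give (a) and (b). For (c), put $z=C_n^\dagger y$, so that $Py=C_nz$. For $f\in U$,

$$
f(APy)=\frac1n\sum_if(AX_i)\langle X_i,z\rangle\le s_n(A)\langle C_nz,z\rangle^{1/2}.
$$

Finally, $\langle C_nz,z\rangle=\langle C_n^\dagger y,y\rangle\le4|Ty|^2$. ∎

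### Proof of Lemma 3.2

We recall Minsker's argument. Compressing the $Z_i$ to a finite-dimensional subspace increases neither $\|W\|$ nor $\operatorname{tr}W$, so it suffices to treat matrices.

Put $u=\min(\sqrt{t/v},1/R)$ and $M=u\sum_iZ_i-u^2W$. Since $uR\le1$, the trace supermartingale of Tropp (2011) gives $\mathbb E\operatorname{tr}e^M\le\operatorname{tr}I$. Therefore

$$
\mathbb E\operatorname{tr}(e^M-I-M)\le u^2\,\mathbb E\operatorname{tr}W\le Dt.
$$

The matrix $e^M-I-M$ is positive semidefinite. If $\|W\|\le v$ and $\sum_iZ_i$ has an eigenvalue above $2\sqrt{vt}+2Rt$, then $M$ has one above $t$. The trace is then at least $e^t-1-t\ge e^t/4$. Apply Markov's inequality, and repeat the argument with $-Z_i$. ∎

### Proof of Lemma 3.3

We have $\mathbb E\exp(\|\varepsilon_0\|_B^2/K)\le2$, by boundedness or by (F1) with $m=1$. Also,

$$
\|X_i\|_B^2\le K\sum_{j\ge0}(1-r)r^j\|\varepsilon_{i-j}\|_B^2 .
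$$

Jensen's inequality in $j$ gives $\mathbb E\exp(K^{-1}\sum_{i<n}\|X_i\|_B^2)\le2^n$. Thus, for a large enough $K_1\ge\mathbb E\|X_0\|_B^2$,

$$
\mathbb P\Big(\frac1n\sum_{i<n}\|X_i\|_B^2>K_1\Big)\le e^{-n}.\tag{6}
$$

Choose $q\le KL$ with $K_1\kappa\|\rho^q\|_{\mathcal L(B)}^2\le\alpha^2/100$. We may assume $n\ge2q$, since otherwise both bounds are trivial. The covariance $G'$ of $Y_i'$ satisfies $G'\le G$ and $\|G-G'\|\le\alpha^2/100$. By (6) and stationarity, outside an event of probability $e^{-n}$,

$$
\frac1n\sum_{i<n}|Y_i-Y_i'|^2\le\alpha^2/100.\tag{7}
$$

Consider a residue class of size $m$. Call it good if the average of $Y_i'\otimes Y_i'$ over the class is within $\alpha/2$ of $G'$ in operator norm and has trace at most $K_2d$. The constant $K_2$ will depend on neither $q$ nor $\alpha$.

*Under (G).* Applying (F1) to one vector in $H$ gives $\mathbb E\exp(|Y_i'|^2/(Kd))\le2$. So the trace condition fails with probability at most $e^{-m}$, for a suitable $K_2$. If $m\ge Kd$, apply (F2) with $t$ a small multiple of $m$. It follows that the class is bad with probability at most $2\exp(d-m/K)$; for $m<Kd$ this bound is trivial. Now use the elementary inequality

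$$
\min(1,e^{y-x})\le e^{1-x/A},\qquad x\ge0,\quad A\ge\max(y,1).\tag{8}
$$

Together with (4), it bounds the same probability by $K\exp(-m/(K\kappa))$.

*Under (B).* Here $|Y_i'|^2\le R:=K\kappa$. The operators $Z_i=Y_i'\otimes Y_i'-G'$ satisfy $\|Z_i\|\le R$ and $\mathbb EZ_i^2\le RG'$. Apply Lemma 3.2 with $v=mR$, $D=d$ and $t=\alpha^2m/(64R)$; the bound below is trivial if $t<1$. Moreover, $\mathbb E\exp(|Y_i'|^2/R)\le1+2d/R$, so the trace exceeds $3d$ with probability at most $e^{-md/R}$. The class is therefore bad with probability at most $Kd\exp(-m/(K\kappa))$.

Suppose that all classes are good and that (7) holds. By convexity, $G_n'=n^{-1}\sum_iY_i'\otimes Y_i'$ is within $\alpha/2$ of $G'$ and has trace at most $K_2d$. The Cauchy–Schwarz inequality gives

$$
\|G_n-G_n'\|\le2\|G_n'\|^{1/2}\frac\alpha{10}+\frac{\alpha^2}{100}\le\frac\alpha4,\qquad \operatorname{tr}G_n\le(2K_2+1)d .
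$$

Thus $\Omega_\alpha$ holds, provided $K_1\ge2K_2+1$. A union bound over the $q$ classes proves both assertions, because $m\ge n/(2q)$ and $qd\le Ke^{2L}$. ∎

### Proof of Lemma 3.4

The autoregressive equation gives $\Delta_n=V_n+R_n$, where

$$
V_n=\frac1n\sum_{i=0}^{n-1}\varepsilon_{i+1}\otimes X_i,\qquad R_n=\frac1n(D_n-X_n\otimes X_{n-1}).
$$

On $\Omega$, we have $\|TD_nT\|\le2\|G_n\|\le3$, and so

$$
\|TR_nT\|\le(3+|Y_n||Y_{n-1}|)/n.\tag{9}
$$

Under (G), (F1) bounds the right side by $K(d+t)/n$ outside an event of probability $4e^{-t}$. Under (B), it is at most $K\kappa/n$, and $\|R_nT\|\le K\sqrt\kappa/n$. These terms are within the stated bounds, so only $V_n$ remains.

*Parts 1 and 2.* Define vectors $\zeta_i$ and quadratic forms $\psi_i$ by

$$
\begin{aligned}
&\zeta_i=T\varepsilon_{i+1},&&\psi_i(x)=K_0^2\langle Gx,x\rangle&&\text{in part 1},\\
&\zeta_i=\varepsilon_{i+1},&&\psi_i(x)=\langle x,\zeta_i\rangle^2+\mathbb E\langle x,\zeta_i\rangle^2&&\text{in part 2}.
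\end{aligned}
$$

In both cases, $\mathbb E\exp(\langle x,\zeta_i\rangle-\psi_i(x)/2)\le1$ for all $x\in H$. In part 2 this follows from $e^{z-z^2/2}\le1+z+z^2/2$, as in Bercu and Touati (2008).

Put $u=\sqrt{(d+t)/n}$. Successive conditioning gives $\mathbb Ee^{M(x,y)}\le1$, where

$$
M(x,y)=u\sum_i\langle x,\zeta_i\rangle\langle y,Y_i\rangle-\frac{u^2}2\sum_i\psi_i(x)\langle y,Y_i\rangle^2 .
$$

Fix $l$, and let $\mu$ be the centered Gaussian law on $(\Pi_lH)^2$ with covariance $d^{-1}I$. With probability at least $1-e^{-t}$, we have $\int e^M\,\mathrm d\mu\le e^t$. The translate $\mu'$ of $\mu$ by a pair of unit vectors $(x,y)$ of $\Pi_lH$ has relative entropy $d$ with respect to $\mu$. On the event above, the variational inequality for entropy gives $\int M\,\mathrm d\mu'\le d+t$, simultaneously for all such pairs.

The two coordinates are independent under $\mu'$. The mean of $\psi_i$ is at most $\psi_i(x)+d^{-1}\operatorname{tr}\psi_i\le K$. On $\Omega$, the mean of $\sum_i\langle\cdot,Y_i\rangle^2$ is at most $n(\|G_n\|+d^{-1}\operatorname{tr}G_n)\le Kn$. Hence

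$$
\frac1n\sum_i\langle x,\zeta_i\rangle\langle y,Y_i\rangle\le\frac{d+t}{un}+Ku\le Ku .
$$

This bounds the norm of the compression of $n^{-1}\sum_i\zeta_i\otimes Y_i$ to $\Pi_lH$. These norms increase to the full norm as $l\to\infty$, which proves parts 1 and 2.

*Part 3.* Let $\zeta_i=T\varepsilon_{i+1}$, and consider on $H\oplus H$ the martingale differences

$$
Z_i=\begin{pmatrix}0&\zeta_i\otimes Y_i\\ Y_i\otimes\zeta_i&0\end{pmatrix},\qquad\|Z_i\|\le K\kappa .
$$

The conditional mean of $Z_i^2$ is block diagonal, with blocks bounded by $|Y_i|^2G$ and $d\,Y_i\otimes Y_i$. Thus $\|W\|\le Knd$ on $\Omega$, and $\mathbb E\operatorname{tr}W\le2nd^2$. Lemma 3.2 concludes the proof. ∎

## 5. ARB(1) estimation and prediction. Sufficient and necessary conditions

The exponential inequality needs no assumption on $\rho$ beyond stability.

**Theorem 5.1.** *Let Assumption 1 hold, and let $p_{n,k}$ be the right side of (5) for $\alpha=1/4$. For all $n\ge2$, $k\ge1$ and $0<\eta\le1$,*

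$$
\mathbb P\big(\|\widetilde\rho_k-P\rho P\|_{\mathcal L(B)}\ge\eta\big)\le p_{n,k}+
\begin{cases}
K\exp\Big(d-\dfrac{n\eta^2}{K\kappa}\Big)&\text{in Case I},\\[3mm]
Kd\exp\Big(-\dfrac{n\eta^2}{K\kappa(d+\sqrt\kappa)}\Big)&\text{in Case II}.
\end{cases}
$$

*In particular, this probability is at most $K\exp(-n\eta^2/Q)$, where $Q=K\kappa(d+L^2)$ in Case I and $Q=K\kappa(d+\sqrt\kappa)L$ in Case II.*

*Proof.* Since $C_nC_n^\dagger=P$, we have $\widetilde\rho_k-P\rho P=P\Delta_nC_n^\dagger$. On $\Omega$, $s_n(I)^2\le K_1$. Lemma 3.1(a) and (c) then give

$$
\|P\Delta_nC_n^\dagger\|_{\mathcal L(B)}\le K\sqrt\kappa\,\|T\Delta_nT\|.
$$

If $B=H$, the two norms are equivalent, and (a) also gives the bound $K\sqrt\kappa\,\|\Delta_nT\|$.

Let $K_3$ be a large constant. In Case I, take $t=n\eta^2/(K_3\kappa)-d$. The assertion is trivial if $t<1$. Otherwise $d+t\le n$ and $\kappa\le n$, so part 1 or part 2 of Lemma 3.4 applies. In Case II, take $t=n\eta^2/(K_3\kappa(d+\sqrt\kappa))$ and use part 3, again assuming $t\ge1$.

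In either case, the error on $\Omega$ is at most $K\eta/\sqrt{K_3}<\eta$, outside the exceptional event of Lemma 3.4. The last assertion follows from (8), (4) and $L\le K\sqrt\kappa$. ∎

*Remark 5.1.* The proof in [RA] bounds the same quantity, with $Q$ of order $(k\lambda_k^{-1}\sum_{j\le k}a_j)^2\ge k^2\lambda_k^{-4}$. Our $Q$ is always $O(\lambda_k^{-2}\ln(1/\lambda_k))$. One cannot put $\rho$ in place of $P\rho P$ for all $\eta$ and $k$, because a $\rho$ of infinite rank is at positive distance from the operators of rank $k$.

**Theorem 5.2.** *Under Assumptions 1–3,*

$$
\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}\longrightarrow0\quad\text{a.s.}
$$

*Proof.* Take $k=k_n$. By Assumption 3, $L=O(\ln n)$ and the bounds of Theorem 5.1 are summable for each $\eta$. Almost surely, therefore, $\Omega$ holds eventually and $\|\widetilde\rho_{k_n}-P\rho P\|_{\mathcal L(B)}\to0$. It remains to prove that $P\rho P\to\rho$ in $\mathcal L(B)$.

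*Step 1: convergence on the RKHS.* Lemma 3.1(b), injectivity of $C$ and dominated convergence give

$$
|(I-P)y|\le2\sqrt\lambda\,|Ty|\longrightarrow0,\qquad y\in H.\tag{10}
$$

For fixed $m$, Lemma 3.1(c) and $\|TC^{1/2}\|\le1$ give

$$
\|(P-I)C^{1/2}\|_{H\to B}\le\|\Pi_m(P-I)C^{1/2}\|_{H\to B}+2s_n(I-\Pi_m)+\tau_m .
$$

The first term tends to zero by (10), applied to $\phi_1,\dots,\phi_m$. For the second, apply the ergodic theorem to the functions $f\mapsto f((I-\Pi_m)X_i)^2$, in the separable Banach space of weak\* continuous functions on $U$. It gives $s_n(I-\Pi_m)\to\tau_m$ a.s. By (3),

$$
\|(P-I)C^{1/2}\|_{H\to B}\longrightarrow0\quad\text{a.s.}\tag{11}
$$

Under Assumption 2(i), write

$$
P\rho P-\rho=(P-I)C^{1/2}SP+C^{1/2}S(P-I).
$$

The first term tends to zero by (11). The second has norm at most $\|\Pi_mC^{1/2}S(P-I)\|_{H\to B}+\tau_m\|S\|$. By (10), its upper limit is at most $\tau_m\|S\|$ for every $m$. This proves the theorem under (i).

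*Step 2: a uniform bound under Assumption 2(ii).* By the closed graph theorem, $A=\|C^{\theta/2}\|_{H\to B}$ is finite. We claim that

$$
\limsup_n\|PC^{\theta/2}\|_{H\to B}<\infty\quad\text{a.s.}\tag{12}
$$

This is clear if $\theta=0$. Let $0<\theta<1$, so that (G) holds. Take $y=C^{\theta/2}h$ with $|h|\le1$. Spectral calculus gives

$$
|Ty|\le\lambda^{(\theta-1)/2},\qquad\|Gy\|_B\le A,\qquad\|G\|_{H\to B}\le A\lambda^{-\theta/2}.
$$

Apply Lemma 3.1(b) and (c) to the decomposition $Py=Gy-G(I-P)y+(I-G)Py$. This yields

$$
\|Py\|_B\le3A+2\lambda^{(\theta-1)/2}s_n(I-G).
$$

It suffices to show that $s_n(I-G)^2=O(\lambda^{1-\theta})$ a.s.

By (2), for $f\in B^*$,

$$
\mathbb Ef((I-G)\Gamma)^2=\sum_j\frac{\lambda^2\lambda_j}{(\lambda_j+\lambda)^2}f(\phi_j)^2\le\min\big\{\mathbb Ef(\Gamma)^2,\ A^2\lambda^{1-\theta}\|f\|_{B^*}^2\big\}.
$$

In particular, the Sudakov–Fernique inequality gives $\mathbb E\|(I-G)\Gamma\|_B\le\mathbb E\|\Gamma\|_B$.

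Choose $q=O(\ln n)$ with $\|\rho^q\|_{\mathcal L(B)}\le1/n$. On each residue class, apply (F1) to the vectors $(I-G)X_i'$, with $t$ equal to the size of the class. Outside an event of probability $2qe^{-n/(2q)}$,

$$
\sup_{f\in U}\frac1n\sum_if((I-G)X_i')^2\le K(\lambda^{1-\theta}+q/n).
$$

Moreover, $G=C^{1/2}(C^{1/2}T)T$ gives $\|I-G\|_{\mathcal L(B)}^2\le K\kappa\le Kn$. By (6), the terms $(I-G)\rho^qX_{i-q}$ contribute at most $K/n$, outside an event of probability $e^{-n}$. The Borel–Cantelli lemma yields

$$
s_n(I-G)^2=O(\lambda^{1-\theta}+n^{-1}\ln n)\quad\text{a.s.}
$$

Testing the definition of $\kappa$ on $C^{\theta/2}\phi_k$ gives $\lambda^{1-\theta}\ge1/(2A^2\kappa)$. This dominates $n^{-1}\ln n$ by Assumption 3, and (12) follows.

*Step 3: conclusion under Assumption 2(ii).* By (11), $P\phi_j\to\phi_j$ in $B$ for every $j$. Together with (12), this shows that $(P-I)C^{\theta/2}:H\to B$ tends to zero uniformly on compact sets. Now write

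$$
P\rho P-\rho=(P-I)C^{\theta/2}S+PC^{\theta/2}S(P-I).
$$

The first term tends to zero in norm because $S$ is compact. So does the second, by (12) and because $\|S(P-I)\|=\|(P-I)S^*\|\to0$ by (10). ∎

**Corollary 5.1.** *Under Assumptions 1–3, $\|\widetilde\rho_{k_n}(X_n)-\rho(X_n)\|_B\to0$ in probability. Under (B), the convergence is almost sure.*

Indeed, $\|X_n\|_B$ is tight, and it is bounded under (B).

The converse holds for each individual model, and not only in a worst case sense.

**Theorem 5.3.** *Assume (G), and let $\rho$ extend to a bounded operator on $H$. Suppose that $\lambda_j\asymp j^{-a}$ with $a>1$, and that $e_m=O(m^{-b/2})$ with $b>0$. Let $k_n\to\infty$ and $k_n\ln k_n=o(n)$. If $\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}\to0$ in probability, then $k_n^{b+1}=o(n)$.*

*Proof.* Write $k=k_n$. Here $d\asymp k$ and $L=O(\ln k)$. By Lemma 3.3, $\delta\to0$ in probability and $\mathbb P(\Omega)\to1$. By Lemma 3.4 with $t=k$, we have $\|T\Delta_nT\|\le K\sqrt{k/n}$ with probability tending to one.

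*Step 1: one row of the error.* Fix a unit vector $\phi\in H$ with $\sigma^2=\mathbb E\langle\varepsilon_0,\phi\rangle^2>0$. Put

$$
w=\Delta_n^*P\phi,\qquad h=C_n^\dagger w,\qquad v=V_n^*\phi=\frac1n\sum_{i<n}\langle\varepsilon_{i+1},\phi\rangle X_i .
$$

Then $\langle h,x\rangle=\langle\phi,(\widetilde\rho_k-P\rho P)x\rangle$ for $x\in B$. Let $\nu$ be the norm of this functional in $B^*$. By the hypothesis and (10),

$$
\nu\le\|\widetilde\rho_k-\rho\|_{\mathcal L(B)}+|(\rho^*-P\rho^*P)\phi|\longrightarrow0\quad\text{in probability}.\tag{13}
$$

Since $\|T^{-1}\|^2\le2\lambda_1$, we have $|Tw|\le K\sqrt{k/n}$ with probability tending to one. Also $w-v=\Delta_n^*(P-I)\phi+R_n^*\phi$. Lemma 3.1(b) and (9) therefore give $|T(w-v)|=o_{\mathbb P}(\sqrt{k/n})$. On $\Omega$, Lemma 3.1(a) gives $|T(C-C_n)h|\le4\delta|Tw|$. As $C_nh=Pw$, we obtain

$$
Ch=v-(I-P)w+z,\qquad|Tz|=o_{\mathbb P}(\sqrt{k/n}).\tag{14}
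$$

*Step 2: restriction to the first coordinates.* Let $m=\lfloor\gamma k\rfloor$ with $0<\gamma<1$, and define

$$
\Lambda x=\big(\lambda_j^{-1/2}\langle x,\phi_j\rangle\big)_{j\le m}\in\mathbb R^m,\qquad g=\sqrt n\,\Lambda v .
$$

In the Euclidean norm, $|\Lambda x|\le\sqrt2|Tx|$ and $|\Lambda x|\le\lambda_m^{-1/2}|x|$. By Lemma 3.1(b), with probability tending to one,

$$
\sqrt n\,|\Lambda(I-P)w|\le K\sqrt{k\lambda_k/\lambda_m}\le K\gamma^{(a-1)/2}\sqrt m ,
$$

where $K$ does not depend on $\gamma$. Since $a>1$, we can fix $\gamma$ so small that (14) gives

$$
\mathbb P\big(|g-\sqrt n\,\Lambda Ch|\le\sigma\sqrt m/8\big)\longrightarrow1.\tag{15}
$$

*Step 3: size and direction of $g$.* The vector $g=n^{-1/2}\sum_i\langle\varepsilon_{i+1},\phi\rangle\Lambda X_i$ is a normalized martingale, and $\mathbb E|g|^2=\sigma^2m$. By Burkholder's inequality and (G), its coordinates have uniformly bounded fourth moments. Hence $\mathbb E|g|^4\le Km^2$. The Paley–Zygmund inequality gives a constant $p>0$ with

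$$
\mathbb P(|g|\ge\sigma\sqrt m/2)\ge p.\tag{16}
$$

For a unit vector $u\in\mathbb R^m$, we have $n^{-1}\sum_i\langle u,\Lambda X_i\rangle^2\le2\|G_n\|\le5/2$ on $\Omega$. The exponential supermartingale furnished by (G) then gives

$$
\mathbb P(\Omega,\ |\langle u,g\rangle|>\sigma\sqrt m/8)\le2e^{-m/K}.\tag{17}
$$

Choose $l=\lfloor\gamma'm\rfloor$, with $\gamma'>0$ so small that $2^le^{-m/K}\to0$.

*Step 4: entropy.* By (2) and Bessel's inequality, the set

$$
\big\{(\lambda_j^{1/2}f(\phi_j))_{j\le m}:f\in U\big\}
$$

is covered by $2^l$ deterministic balls of radius $2e_l$. The vector $\Lambda Ch$ belongs to $\nu$ times this set. It is therefore within $2\nu e_l$ of one of $2^l$ deterministic lines $\mathbb Ru_i$, where $|u_i|=1$. By (15) and (17), with probability tending to one,

$$
|g|\le\max_i|\langle u_i,g\rangle|+\frac{\sigma\sqrt m}8+2\sqrt n\,\nu e_l\le\frac{\sigma\sqrt m}4+2\sqrt n\,\nu e_l .
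$$

Combine this with (16). For large $n$, with probability at least $p/2$,

$$
\nu\ge\frac{\sigma\sqrt m}{8\sqrt n\,e_l}\ge\frac1K\sqrt{\frac{k^{b+1}}n}.
$$

Now (13) forces $k^{b+1}/n\to0$. ∎

**Corollary 5.2.** *Assume (G) and Assumption 2. Suppose that $\lambda_j\asymp j^{-a}$ with $a>1$, and that $\kappa_k=O(k^b)$ and $e_m=O(m^{-b/2})$ for some $b>0$. If $k_n\to\infty$ and $k_n\ln k_n=o(n)$, the following are equivalent:*

1. *$\widetilde\rho_{k_n}\to\rho$ in $\mathcal L(B)$ almost surely;*
2. *$\widetilde\rho_{k_n}\to\rho$ in $\mathcal L(B)$ in probability;*
3. *$k_n^{b+1}=o(n)$.*

Statement 3 implies Assumption 3, because $d_k\asymp k$ and $k_n^b=o(n^{b/(b+1)})$. Assumption 2 extends $\rho$ to $H$. The corollary thus follows from Theorems 5.2 and 5.3.

## 6. Examples: Besov spaces and continuous functions

If $\lambda_j\asymp j^{-a}$, the Cauchy–Schwarz inequality gives

$$
\sum_{k/2\le j\le k}(\lambda_j-\lambda_{j+1})^{-1}\ge\frac{(k/2)^2}{\lambda_{\lceil k/2\rceil}} .
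$$

So (1) requires $k_n^{4a+6}\ln n=o(n)$, even when the eigenvalues are regularly spaced. In Sections 6.1 and 6.2 we assume (G), $k_n\to\infty$ and $k_n\ln k_n=o(n)$.

### 6.1. Wavelets and Besov spaces

Consider the wavelet setting of [RA]. Let $B$ be the closed span of the wavelets in $B^0_{\infty,\infty}([0,1])$, normed as there by the supremum of the coefficients. Enumerating the wavelets identifies $B$ with $c_0$. It identifies $H=H^{-\beta}$, $\beta>1/2$, with a weighted $\ell^2$ space with weights $t_j\asymp j^{-2\beta}$.

Suppose that the RKHS is $H^s=\{x:\sum_jj^{2s}x_j^2<\infty\}$, with $s>0$. By Douglas (1966), $C$ lies between two positive multiples of the diagonal operator with entries $j^{-2(s+\beta)}$. Hence $\lambda_j\asymp j^{-2(s+\beta)}$, and

$$
\kappa_k\le K\sum_j\frac{j^{-2\beta}}{j^{-2(s+\beta)}+k^{-2(s+\beta)}}\le Kk^{2s+1}.
$$

By (2), $\mathbb Ef(X_0)^2\asymp\sum_jj^{-2s}f_j^2$ for $f\in\ell^1$. The diagonal operator $(j^{-s}):\ell^1\to\ell^2$ has entropy numbers $O(m^{-s-1/2})$ (Carl, 1981). Thus we may take $b=2s+1$.

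The Löwner–Heinz inequality gives $C^{\theta/2}(H)=\ell^2\subset B$ for $\theta=\beta/(s+\beta)$. Assumption 2 therefore holds whenever $\rho$ extends to a compact operator from $H^{-\beta}$ to $L^2$. In that case,

$$
\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}\to0\ \text{ a.s.}\iff k_n^{2s+2}=o(n).
$$

The threshold does not depend on the auxiliary index $\beta$. A concrete model has independent Gaussian or Rademacher innovation coefficients of scale $j^{-s}$, and a diagonal $\rho$ with $|\rho_j|\le1/2$ and $\rho_j=o(j^{-\beta})$.

The covariance used in the simulations of [RA] has $\beta=0.6$ and $s=0.61$. The threshold is then $k_n=o(n^{1/3.22})$, whereas (1) requires $k_n=o(n^{1/15.68})$.

### 6.2. Continuous functions

Let $B=\mathcal C([0,1])$ and $H=L^2([0,1])$. Let the RKHS be $H^s([0,1])$, with $s>1/2$. Then $\lambda_j\asymp j^{-2s}$, and $\kappa_k=O(k^{2s})$ by (4).

The embedding $H^s\to B$ has entropy numbers $O(m^{-s})$ (Birman and Solomyak, 1967). So does its adjoint, because the domain is a Hilbert space (Artstein et al., 2004). Thus we may take $b=2s$.

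By interpolation, $C^{\theta/2}(H)=H^{\theta s}$. Assumption 2 holds if $\rho$ extends to a compact operator from $L^2$ to $H^{s'}$ for some $s'>1/2$. This includes integral operators with continuously differentiable kernels. In that case, strong consistency in $\mathcal L(\mathcal C([0,1]))$ is equivalent to $k_n^{2s+1}=o(n)$.

### 6.3. Assumptions A1–A3 and condition (1) do not suffice

**Proposition 6.1.** *There is an ARB(1) process in $c_0$ with bounded innovations, simple eigenvalues and $\Pi_m\rho=\Pi_m\rho\Pi_m\to\rho$ in $\mathcal L(B)$, and a sequence $k_n\to\infty$ satisfying (1), such that $\|\widetilde\rho_{k_n}\|_{\mathcal L(B)}\to\infty$ a.s.*

*Proof.* Let $X_{n,j}=\rho_jX_{n-1,j}+\sigma_jr_{n,j}$, with independent Rademacher signs $r_{n,j}$ and

$$
(\rho_j,\sigma_j)=\big(0,\ 1/\ln\ln(j+16)\big)\ \text{ for odd }j,\qquad(\rho_j,\sigma_j)=(j^{-1},j^{-2})\ \text{ for even }j.
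$$

Give $H$ the weights $t_j=cj^{-6}(1-\rho_j^2)/\sigma_j^2$, with $c$ chosen so that they sum to one. Then $\lambda_j=cj^{-6}$, and $\phi_j$ is a multiple of the $j$th coordinate vector $\mathbf u_j$. The stated properties of the process follow. The sequence $k_n=\lceil n^{1/31}\rceil$ satisfies (1), and hence Assumption 3.

By Lemma 3.3 and Theorem 5.1, almost surely $\Omega$ holds eventually and $\|\widetilde\rho_{k_n}-P\rho P\|_{\mathcal L(B)}\to0$.

Take an even $j\asymp\ln^2n$, and put $y=P\rho P\mathbf u_j$. Lemma 3.1(b) gives $|(I-P)\phi_j|\le2(j/k_n)^3=o(1/j)$. So, eventually, the $j$th coordinate of $y$ satisfies

$$
y_j=\langle\rho P\phi_j,P\phi_j\rangle\ge1/(2j).
$$

Since $y$ lies in the range of $P$, we can write $y=\sum_{i<n}c_iX_i$. As $|X_{i,j}|\le2j^{-2}$, it follows that $\sum_i|c_i|\ge j/4$.

Among the first $4^n$ odd coordinates of $(X_0,\dots,X_{n-1})$, all $2^n$ sign patterns occur, except with probability at most $2^n\exp(-2^n)$. These probabilities are summable. Choosing the pattern of the signs of the $c_i$ gives, almost surely for large $n$,

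$$
\|y\|_B\ge\frac{j}{4\ln\ln(2\cdot4^n+16)}\longrightarrow\infty.\qquad∎
$$

## 7. Final comments

The sufficient conditions on the truncation order involve only the effective dimension $d_k$ and the squared norm $\kappa_k$ of the whitening map on $B$. Eigenvalue gaps play no role. The converse involves the metric entropy of the process, and the two sides meet in the spaces of Sections 6.1 and 6.2.

Necessity has been proved for sub-Gaussian innovations, polynomially decaying eigenvalues and $k_n\ln k_n=o(n)$. We do not claim that the condition for Case II is optimal. Nor do we claim that Assumption 2 is minimal, although Proposition 6.1 shows that approximation of $\rho$ in the eigenbasis cannot replace it. For unbounded innovations, the operator estimator converges almost surely, while the predictor has only been shown to converge in probability.
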